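# Sharp Dimension Thresholds for Ordinal Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Points that fill a domain of $\mathbb R^d$ are asymptotically determined, up to a similarity, by the order of their distances, provided that they are reconstructed in $\mathbb R^d$. We ask which other shapes become consistent with the same data when the target dimension $D$ grows with the sample. For $n$ random points and $d\ge2$ the answer is governed by
$$D_n^*=\frac{2}{(d-1)!}\left(\frac{3\log n}{2\log\log n}\right)^{d-1}.$$
If $D/D_n^*$ tends to a limit below $1$, every ordinal embedding is asymptotically a similarity. If the limit lies strictly between the integers $m$ and $m+1$, the limiting squared distances are exactly the monotone positive combinations of $r^2$ and at most $m$ Bessel terms. For planar data, uniqueness is therefore lost in dimension $(3+o(1))\log n/\log\log n$, and there is a further transition at every multiple of this value.

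**Keywords:** non-metric multidimensional scaling, isotonic mapping, embedding dimension, positive definite function, sharp threshold

## 1. Introduction

An ordinal embedding of $x_1,\dots,x_n\in\mathbb R^d$ is a configuration $y_1,\dots,y_n\in\mathbb R^D$ with
$$\|x_i-x_j\|<\|x_k-x_l\|\ \Rightarrow\ \|y_i-y_j\|<\|y_k-y_l\|.$$
The notion goes back to Shepard (1962) and Kruskal (1964). Kleindessner and von Luxburg (2014) proved that if $D=d$ and the points become dense in a ball, then bounded ordinal embeddings approach similarities. Later work added rates of convergence (Arias-Castro, 2017; Ellenberg and Jain, 2019), more general domains (Arias-Castro et al., 2023) and spherical data (Coda and Arias-Castro, 2026). These results use the true space as the target. A second line of work studies how many dimensions are needed to satisfy given comparisons, and what is lost when $D$ is too small (Bilu and Linial, 2005; Chatziafratis and Indyk, 2023; Arvanitakis et al., 2026).

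Someone who observes only comparisons does not know $d$, and will be inclined to choose $D$ generously. *How many dimensions does it take before a wrong shape fits all the comparisons, and which wrong shapes come first?*

For $d=1$ one extra dimension is enough, since a segment can be bent into a circular arc. The screw lines of von Neumann and Schoenberg (1941) supply a new frequency for every two further dimensions. For $d\ge2$, Schoenberg (1938) described the transforms of the Euclidean metric that embed in Hilbert space as mixtures of Bessel functions. Each Bessel term needs infinitely many dimensions, but a finite sample allows a truncation. We show that every frequency then costs $(1+o(1))D_n^*$ dimensions, and that no embedding of any other kind is cheaper. To our knowledge, neither this threshold nor the classification of limits has appeared before.

Fast eigenvalue decay for smooth radial kernels is well known (see Belkin, 2018), and so is the special degeneracy of Bessel kernels (Fornberg et al., 2006). These facts underlie our construction. Most of our work goes into the converse, where the embedding is arbitrary and no kernel is given.

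## 2. Setup, definitions and notation

Throughout, $d\ge2$ and $K$ is the closure of a bounded, open and connected set $G\subseteq\mathbb R^d$. We write $U_r$ for the open ball of radius $r$ around the origin. After a similarity we may assume that $\operatorname{diam}K=1$ and $U_{r_0}\subseteq G$ for some $r_0>0$.

**Definition 1 (Isotonic maps and their deviation)** *Let $X\subseteq K$ be finite. A map $f:X\to\mathbb R^D$ is* isotonic *if $\|x-y\|<\|z-w\|$ implies $\|f(x)-f(y)\|<\|f(z)-f(w)\|$. The set of isotonic maps with $\operatorname{diam}f(X)=1$ is denoted by $\mathcal I(X,D)$. For $\varphi:[0,1]\to\mathbb R$ put*
$$\operatorname{dev}(f,\varphi)=\max_{x,y\in X}\big|\,\|f(x)-f(y)\|^2-\varphi(\|x-y\|)\big|.$$

Let $\Omega(t)=\int_{\mathbb S^{d-1}}\cos(t\theta_1)\,d\theta$, where $d\theta$ is the uniform probability measure. This is the Bessel function $J_0(t)$ for $d=2$ and $\sin(t)/t$ for $d=3$. For $t>0$ we have $\Omega(t)<1$ and $|\Omega(t)|\le Ct^{-1/2}$. Moreover, $\Delta\,\Omega(\lambda\|z\|)=-\lambda^2\Omega(\lambda\|z\|)$.

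**Definition 2 (Bessel sums)** *A* Bessel sum of order $m\ge0$ *is a function*
$$\varphi(r)=a_0r^2+\sum_{i=1}^m a_i\big(1-\Omega(\lambda_ir)\big),\qquad a_i\ge0,\ \lambda_i>0.$$
*The class $\mathcal B_m$ consists of those that are non-decreasing on $[0,1]$ and satisfy $\varphi(1)=1$.*

Thus $\mathcal B_0=\{r^2\}$. Each $\mathcal B_m$ is closed under uniform convergence on $[0,1]$ (Lemma A in Appendix A). The inclusions $\mathcal B_m\subset\mathcal B_{m+1}$ are strict, because terms with different frequencies are linearly independent and terms with small frequencies are increasing on $[0,1]$.

Put $\operatorname{cas}=\cos+\sin$. Every Bessel sum satisfies $\varphi(\|x-y\|)=\|\Phi_\varphi(x)-\Phi_\varphi(y)\|^2$ for the real analytic map
$$\Phi_\varphi(x)=\Big(\sqrt{a_0}\,x,\ \big(\sqrt{a_i/2}\,\operatorname{cas}(\lambda_i\langle x,\cdot\rangle)\big)_{i=1}^m\Big)\in\mathbb R^d\oplus L^2(\mathbb S^{d-1})^m.\tag{1}$$

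The restrictions to $\mathbb S^{d-1}$ of the polynomials of degree at most $k$ form a space of dimension $N_k\sim2k^{d-1}/(d-1)!$. For small $\tau>0$ we set
$$\mathcal D(\tau)=\frac2{(d-1)!}\left(\frac{\log(1/\tau)}{2\log\log(1/\tau)}\right)^{d-1},$$
so that $D_n^*\sim\mathcal D(n^{-3})$. The letters $c,C$ denote positive constants that depend neither on $n$ nor on the embedding. We always take $n$ sufficiently large, and a supremum over an empty set of embeddings is $0$.

## 3. Main results

The first theorem needs no assumption on how the points were generated.

**Theorem 3 (Few dimensions imply few frequencies)** *Let $X_n\subseteq K$ be finite sets at Hausdorff distance $\varepsilon_n\to0$ from $K$. If $\limsup D_n/\mathcal D(\varepsilon_n)<m+1$, then*
$$\sup_{f\in\mathcal I(X_n,D_n)}\ \inf_{\varphi\in\mathcal B_m}\operatorname{dev}(f,\varphi)\to0.\tag{2}$$

Grids show that the bound on $D_n$ is optimal up to a factor $2^{d-1}$ (Remark 13). For random points we determine the constant exactly. This is our main result.

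**Theorem 4 (Each frequency costs $D_n^*$ dimensions)** *Let $X_n$ consist of $n$ independent points drawn from a density on $G$ that is bounded above and below by positive constants.*

1. *Rigidity: If $m\ge0$ and $\limsup D_n/D_n^*<m+1$, then (2) holds in probability.*
2. *Flexibility: If $m\ge1$ and $\liminf D_n/D_n^*>m$, then for every $\varphi\in\mathcal B_m$,*
$$\inf_{f\in\mathcal I(X_n,D_n)}\operatorname{dev}(f,\varphi)\to0\quad\text{in probability.}$$

The first of these transitions is the threshold for uniqueness. By a similarity we mean a map $S:\mathbb R^d\to\mathbb R^D$ that multiplies all distances by one positive constant.

**Corollary 5 (Threshold for uniqueness)** *In the setting of Theorem 4 let*
$$\operatorname{err}_n=\sup_{f\in\mathcal I(X_n,D_n)}\ \inf_{S\text{ similarity}}\ \max_{x\in X_n}\|f(x)-S(x)\|.$$
*If $\limsup D_n/D_n^*<1$, then $\operatorname{err}_n\to0$ in probability. If $\liminf D_n/D_n^*>1$, then $\operatorname{err}_n\ge c$ with probability tending to one.*

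Beyond all the transitions, the dimension no longer restricts the continuous limits.

**Corollary 6 (Eventually every transform occurs)** *In the setting of Theorem 4 let $K$ be a ball and $D_n/D_n^*\to\infty$. Then the conclusion of Part 2 holds for every continuous non-decreasing $\varphi$ with $\varphi(1)=1$ such that $\varphi(\|x-y\|)$ is the squared distance function of a map from $K$ to a Hilbert space.*

Sections 4 and 5 prove the theorems, and Appendix B derives the corollaries.

## 4. Proof of Theorem 3 (the deterministic case)

The *profile* of $f\in\mathcal I(X,D)$ is
$$\psi(r)=\max\{\|f(x)-f(y)\|^2:\ x,y\in X,\ \|x-y\|\le r\},$$
with $\psi(r)=0$ for $r<0$. It is non-decreasing and right-continuous, and it takes values in $[0,1]$. Isotony and monotonicity give
$$\psi(\|x-y\|-)\le\|f(x)-f(y)\|^2\le\psi(\|x-y\|),\qquad\int_{\mathbb R}\big(\psi(t+s)-\psi(t-s)\big)dt\le2s.\tag{3}$$
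We extend $f$ to a measurable map $F$ on $K$ by evaluating $f$ at a nearest point of $X$.

The usual packing argument for continuity loses too much when $D$ grows. The trace–rank inequality replaces it.

**Lemma 7 (Isotonic implies a modulus of continuity)** *If every point of $U_{r_0}$ is within $\varepsilon$ of $X$, then $\psi(r)\le C\sqrt{D(r+\varepsilon)}$ for all $r\ge0$.*

**Proof** Take a vector $h$ of length $r+3\varepsilon$. We may assume $\|h\|\le r_0/2$, since otherwise the claim is trivial. For $x\in U_{r_0/2}$ let $V(x)=F(x+h)-F(x)$. Then $\|V(x)\|^2\ge\psi(r)$ by (3). The quantity $2\langle V(x),V(y)\rangle$ is an alternating sum of the four squared distances between $\{F(x),F(x+h)\}$ and $\{F(y),F(y+h)\}$. With $t=\|x-y\|$ this gives
$$|\langle V(x),V(y)\rangle|\le\psi(t+2\|h\|)-\psi(t-2\|h\|)\le1.$$
So the positive semidefinite kernel $\langle V(x),V(y)\rangle$ has squared Hilbert–Schmidt norm at most $C\|h\|$. Its rank is at most $D$ and its trace is at least $c\psi(r)$. Hence $\psi(r)^2\le CD\|h\|$. ∎

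The next proposition serves both theorems. It applies whenever the embedding can be compared with a radial kernel at some precision $\tau_n$. We need the following form of a theorem of Rudin (1970), combined with Bochner's theorem. *If $\Theta$ is continuous and radial on $U_{2\sigma}$ and $\Theta(x-y)$ is a positive semidefinite kernel on $U_\sigma$, then $\Theta$ coincides on $U_{2\sigma}$ with the Fourier transform of a finite rotation-invariant positive measure on $\mathbb R^d$.*

**Proposition 8 (Low rank implies few frequencies)** *Let the finite sets $X_n\subseteq K$ converge to $K$ in Hausdorff distance, and let every point of $U_{r_0}$ be within $\varepsilon_n$ of $X_n$. Let $f_n\in\mathcal I(X_n,D_n)$ have profile $\psi_n$, and let $\tau_n\to0$ satisfy $\limsup D_n/\mathcal D(\tau_n)<m+1$. Suppose that there are constants $\rho,\alpha>0$, bounded radial functions $\kappa_n$ on $U_{2\rho}$ and linear maps $L_n:L^2(U_\rho)\to\mathbb R^{D_n}$ such that*
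$$\Big|-\tfrac12\iint\kappa_n(x-y)g(x)g(y)\,dx\,dy-\|L_ng\|^2\Big|\le\tau_n\|g\|_2^2\quad\text{whenever }\int g=0,\tag{4}$$
$$\varepsilon_n+\int_{U_\rho}|\kappa_n(z)-\psi_n(\|z\|)|\,dz\le\tau_n^\alpha.\tag{5}$$
*Then $\inf_{\varphi\in\mathcal B_m}\operatorname{dev}(f_n,\varphi)\to0$.*

**Proof** The hypotheses pass to subsequences, so it suffices to prove the conclusion along some subsequence.

*Step 1: choice of scale.* The profiles might rise on a vanishing scale, so we first zoom in. Let $s_n\in[\varepsilon_n,1]$ maximize $\psi_n(r)r^{-1/4}$ over $r\ge\varepsilon_n$, and put $t_n=\psi_n(s_n)$. Since $\psi_n(1)=1$, Lemma 7 gives
$$s_n^{1/4}\le t_n\le C\sqrt{D_ns_n}.$$
Hence $s_n\ge cD_n^{-2}$, and both $s_n$ and $t_n$ are $\tau_n^{o(1)}$. In particular, $\varepsilon_n/s_n\to0$.

The functions $\chi_n(r)=\psi_n(s_nr)/t_n$ are bounded by $\max(r,\varepsilon_n/s_n)^{1/4}$. By Helly's theorem we may assume that they converge pointwise to a non-decreasing $\chi$ with
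$$0\le\chi(r)\le r^{1/4},\qquad\chi(1)=1.\tag{6}$$
We may also assume $s_n\to s$ and $t_n\to t$. By (5), the functions $\tilde\kappa_n(z)=\kappa_n(s_nz)/t_n$ converge to $\chi(\|z\|)$ in $L^1(U_\rho)$. Put $\tau_n'=\tau_ns_n^{-d}/t_n=\tau_n^{1-o(1)}$ and
$$Q_n(g)=-\tfrac12\iint\tilde\kappa_n(x-y)g(x)g(y)\,dx\,dy+\tau_n'\|g\|_2^2.$$
Rescaling (4) yields linear maps $\tilde L_n$ into $\mathbb R^{D_n}$ such that, for all $g\in L^2(U_\rho)$ with integral zero,
$$0\le Q_n(g)\le\|\tilde L_ng\|^2+2\tau_n'\|g\|_2^2.\tag{7}$$

*Step 2: spectral measures.* Let $\sigma=\rho/4$. Fix a smooth radial probability density $b$ with compact support in $U_\sigma$, and put $\beta=b*b$. On $U_{2\sigma}$ define
$$\Theta_n=\tfrac12\tilde\kappa_n*\Delta\beta-\tau_n'\Delta\beta.$$
If $g=\sum_ic_ib(\cdot-y_i)$ with $y_i\in U_\sigma$, then $\sum_{i,j}c_ic_j\Theta_n(y_i-y_j)=\sum_{l=1}^dQ_n(\partial_lg)\ge0$. By Rudin's theorem, $\Theta_n=\hat\nu_n$ on $U_{2\sigma}$ for a finite rotation-invariant measure $\nu_n\ge0$. For $g\in C_c^\infty(U_\sigma)$, integration by parts gives
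$$Q_n(\Delta b*g)=-\iint\Delta\Theta_n(x-y)g(x)g(y)\,dx\,dy=\int\|\xi\|^2|\hat g(\xi)|^2d\nu_n(\xi).\tag{8}$$
The $\Theta_n$ converge uniformly to the continuous function $\frac12\Delta(\chi*\beta)$, where $\chi$ is read as a radial function. As in Lévy's continuity theorem, the $\nu_n$ are therefore bounded and tight. Along a subsequence they converge weakly to a measure $\nu$ with $\hat\nu=\frac12\Delta(\chi*\beta)$ on $U_{2\sigma}$.

*Step 3: the support of $\nu$ contains at most $m$ spheres of positive radius around the origin.* Suppose otherwise. Then there are disjoint compact intervals $J_0,\dots,J_m\subset(0,\Lambda)$ with $\nu_n(\|\xi\|\in J_i)\ge c$ for each $i$. For a small fixed $\eta>0$, the integer
$$k=\left\lfloor(1-\eta)\frac{\log(1/\tau_n)}{2\log\log(1/\tau_n)}\right\rfloor$$
satisfies $(m+1)N_k>D_n$.

Put $M=k+2m$. We use the standard cut-off obtained by repeated convolution (Hörmander, 1990, Section 1.3). Rescale a fixed smooth probability density to have support in the ball of radius $\min(\sigma,1/\Lambda)/M$, and let $b_k$ be its $M$-fold convolution power. Then $b_k\in C_c^\infty(U_\sigma)$ and $|\hat b_k(\xi)|\ge\cos1$ for $\|\xi\|\le\Lambda$. Every derivative of $b_k$ of order $j\le M$ has $L^1$ norm at most $(CM)^j$.

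Let $Y$ range over $N_k$ real homogeneous harmonic polynomials of degree at most $k$ that are orthonormal on the sphere. Consider
$$P(\xi)=\sum_Yq_Y(\|\xi\|^2)Y(\xi),\qquad g=P(\partial)b_k,$$
where the $q_Y$ are real polynomials of degree at most $m$. There are $(m+1)N_k>D_n$ coefficients. We can therefore choose them, with sum of squares one, so that $\tilde L_n(\Delta b*g)=0$.

Since $\sum_YY^2=N_k$ on the sphere, $|P|\le C\sqrt{N_k}$ on the unit ball. As $\deg P\le M$, the monomial coefficients of $P$ have absolute sum at most $C^k$. Thus $\|g\|_1\le(Ck)^M$, and (7) gives
$$Q_n(\Delta b*g)\le\tau_n'(Ck)^{2M}.$$

On the other hand, the mean of $|P(\mathrm i\xi)|^2$ over the sphere $\|\xi\|=\lambda$ equals $\sum_Y\lambda^{2\deg Y}q_Y(-\lambda^2)^2$. By Lagrange interpolation, $\sum_{i=0}^m\min_{\lambda\in J_i}q(-\lambda^2)^2$ is at least $c$ times the sum of the squared coefficients of $q$ whenever $\deg q\le m$. Hence (8) is at least $c^k$. Comparing the two bounds gives
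$$1\le\tau_n'k^{2k}e^{O(k)}=\tau_n^{\eta+o(1)},$$
a contradiction.

*Step 4: the limit near zero.* By Step 3, $\Delta(\chi*\beta)$ is on $U_{2\sigma}$ a non-negative combination of $1$ and $m$ functions $\Omega(\lambda_i\|z\|)$. A smooth radial harmonic function on a ball is constant. So $\chi*\beta-(\chi*\beta)(0)$ is a Bessel sum of order $m$ there. This holds for every $b$.

Before shrinking $b$, we check that $\chi$ is continuous. Let $G_\infty=G/s$ if $s>0$, and $G_\infty=\mathbb R^d$ if $s=0$. For $x\in G_\infty$ put $\Phi_n(x)=F_n(s_nx)/\sqrt{t_n}$. By (3), the limit points of $\|\Phi_n(x)-\Phi_n(y)\|^2$ lie between $\chi(\|x-y\|-)$ and $\chi(\|x-y\|+)$. Given $0<r<\operatorname{diam}G_\infty$ and a small $h>0$, there are $x,y,y'\in G_\infty$ with $\|x-y\|=r-h$, $\|x-y'\|=r+h$ and $\|y-y'\|=2h$. The triangle inequality and (6) give
$$\sqrt{\chi(r+)}\le\sqrt{\chi(r-)}+(2h)^{1/8}.$$
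So $\chi$ is continuous on $[0,\operatorname{diam}G_\infty)$. Now let the support of $b$ shrink to the origin. By Lemma A, $\chi$ agrees near $0$ with a Bessel sum $\varphi_0$ of order $m$.

*Step 5: the limit everywhere.* On $G_\infty$, the kernel $\chi(\|x-y\|)$ is a pointwise limit of squared Euclidean distances. It therefore equals $\|\Phi(x)-\Phi(y)\|^2$ for a map $\Phi$ into a Hilbert space. On each small ball, $\Phi$ has the same distances as $\Phi_{\varphi_0}$ from (1), so the two differ there by an affine isometry. Hence $\Phi$ is real analytic. Since $G_\infty\times G_\infty$ is connected, $\chi=\varphi_0$ on all of $[0,\operatorname{diam}G_\infty)$.

Suppose that $s=0$. Then (6) forces $a_0=0$, and $\chi$ increases to $\sum_ia_i\ge1$. The function $\sum_ia_i\Omega(\lambda_i\|z\|)$ is thus non-negative, and it is positive at $0$. Integrate it against a non-negative Schwartz function that is positive at $0$ and whose Fourier transform is supported in $\|\xi\|<\min_i\lambda_i$. The result is both positive and zero. So $s>0$, and hence $t>0$.

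It follows that $\psi_n$ converges on $[0,1)$ to the non-decreasing Bessel sum $\varphi(r)=t\varphi_0(r/s)$, and $\varphi(1)\le1$. Take pairs in $X_n$ whose images are at distance one. Along a subsequence they converge to a pair in $K$, which lies within $h$ of a pair in $G$. Distances in $G$ are less than one, so $1\le\sqrt{\varphi(1)}+2\sqrt{\varphi(2h)}$ for all small $h>0$. Thus $\varphi(1)=1$ and $\varphi\in\mathcal B_m$. Monotone functions that converge pointwise to a continuous function on $[0,1]$ converge uniformly. By (3), $\operatorname{dev}(f_n,\varphi)\to0$. ∎

**Proof of Theorem 3** Given $f_n\in\mathcal I(X_n,D_n)$, take $\rho=r_0$, $\kappa_n(z)=\psi_n(\|z\|)$ and $L_ng=\int F_ng$. By (3), the kernel $\|F_n(x)-F_n(y)\|^2-\kappa_n(x-y)$ has absolute integral at most $C\varepsilon_n$ in either variable. Schur's test gives (4) with $\tau_n=C\varepsilon_n$, and (5) holds with $\alpha=1/2$. Since $\mathcal D(C\varepsilon_n)\sim\mathcal D(\varepsilon_n)$, Proposition 8 applies. ∎

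## 5. Proof of Theorem 4 (the random case)

**Rigidity.** We have to establish (4) at precision almost $n^{-3}$, far below the spacing of the sample. The information comes from pairs of distances that are nearly equal. Ellenberg and Jain (2019) counted such near ties, for triples, to see how far a single point can move. Here each point takes part in about $n^3\delta$ near ties of width $\delta$, which explains the exponent $3$.

Until the end of Proposition 11, the points $x_1,\dots,x_n$ are independent with the uniform law $\mu$ on $U_1$. Write $u_{ij}=\|x_i-x_j\|^2$. Fix $0<\eta<1/d$ and put
$$\delta=n^{-3+\eta},\quad\delta_0=n^{-\eta/3},\quad\zeta=n^{-\eta/7},\quad w=\frac{\mathbf 1_{(0,\delta)}}{\delta},\quad v=\frac{\mathbf 1_{(-\delta_0,\delta_0)}}{2\delta_0}.$$
For an array $T$ let
$$\langle T\rangle_w=n^{-4}\sum_{i,j,i',j'\text{ distinct}}w(u_{i'j'}-u_{ij})\,T_{iji'j'},$$
and define $\langle T\rangle_v$ in the same way.

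The next lemma is a sampling inequality for a cut norm. Such inequalities go back to Alon et al. (2003), and Fekete and Kunszenti-Kovács (2022) treat unbounded kernels. The use of symmetrization and contraction follows Rudelson and Vershynin (2007).

**Lemma 9 (Near ties are equidistributed)** *With probability tending to one, $|\langle T\rangle_w-\langle T\rangle_v|\le\zeta$ for all $T=g_1\otimes g_2\otimes g_3\otimes g_4$ with $g_a\in[-1,1]^n$.*

**Proof** Let $W(y_1,\dots,y_4)=(w-v)(\|y_3-y_4\|^2-\|y_1-y_2\|^2)$. Since $d\ge2$, the density of $\|x-y\|^2$ for $y\sim\mu$ is bounded uniformly in $x\in U_1$. Integrating in any one variable therefore gives
$$\int|W|\,d\mu\le C,\qquad\int W^2d\mu\le C/\delta.\tag{9}$$

Colour the indices independently and uniformly with four colours. The sum over distinct quadruples is $4^4$ times the expected sum over those quadruples whose $a$-th index has colour $a$. By Jensen's inequality it suffices to bound the expectation of
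$$Z=\sup\Big|\int W\,d\mu_1\,d\mu_2\,d\mu_3\,d\mu_4\Big|,\qquad\mu_a=\frac1n\sum_ig_a(i)\,\delta_{x_i^a},$$
formed with four independent samples.

We introduce two other kinds of slot. In a *continuous* slot, $\mu_a=g_a\mu$ and the supremum includes all functions $|g_a|\le1$. In a *signed* slot, $\mu_a=n^{-1}\sum_i\sigma_i^a\delta_{x_i^a}$ with independent random signs. Fix a slot $a$ of the original kind and condition on the other three. Then $Z=\sup_{H}n^{-1}\sum_i|H(x_i^a)|$, where $H$ ranges over the integrals of $W$ against the admissible measures in the other slots. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$\mathbb EZ\le\sup_H\int|H|\,d\mu+4\,\mathbb E\sup_H\Big|\frac1n\sum_i\sigma_i^aH(x_i^a)\Big|.$$
The two suprema are the versions of $Z$ in which slot $a$ is continuous or signed. After four such steps only these two kinds remain. There are three cases.

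*No signed slot.* Factor $e^{\mathrm it\|x-y\|^2}=e^{\mathrm it\|x\|^2}e^{\mathrm it\|y\|^2}e^{-2\mathrm it\langle x,y\rangle}$. Plancherel's theorem then gives
$$\Big|\iint e^{\mathrm it\|x-y\|^2}d\mu_1d\mu_2\Big|\le C\min(1,|t|^{-d/2})\le\frac C{1+|t|},$$
and likewise for $\mu_3,\mu_4$. Also $|\hat w(t)-\hat v(t)|\le C\min(1,\delta_0|t|)$. By Fourier inversion, $Z\le C\delta_0^{1/2}=Cn^{-\eta/6}$.

*Three or four signed slots.* Bound the supremum in the continuous slot, if there is one, by the integral of the absolute value. Orthogonality of the signs and (9) give $\mathbb EZ\le C(n^3\delta)^{-1/2}=Cn^{-\eta/2}$.

*One or two signed slots.* Condition on everything except the signs $\sigma_i$ of one signed slot. Insert the $i$-th point of that slot into $W$, and integrate against the second signed measure if there is one. Regard the result as the kernel of an operator $T_i$ from $L^2$ of one continuous variable to $L^2$ of the remaining ones. Then $Z\le\|n^{-1}\sum_i\sigma_iT_i\|_{\rm op}$. By (9) and Schur's test, $\|T_i\|_{\rm op}\le C$ and $\|T_i\|_{\rm HS}^2\le C/\delta$. The Schatten $6$-norms thus satisfy $\|T_i\|_6^6\le C/\delta$. When $\|\sum_i\sigma_iT_i\|_6^6$ is expanded as a trace, at most $15n^3$ terms have non-zero expectation. Each is at most $C/\delta$ by Hölder's inequality. So $\mathbb EZ\le C(n^3\delta)^{-1/6}=Cn^{-\eta/6}$.

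In all cases $\mathbb EZ=o(\zeta)$, and Markov's inequality finishes the proof. ∎

We next set up a dictionary between the sample and the continuum. Tile $\mathbb R^d$ by cubes of side $\varepsilon=n^{-1/(2d)}$, and note that $\varepsilon/\delta_0\le\zeta$. By Chernoff's bound, with probability tending to one every cube contains at most $Cn\varepsilon^d$ points, and every cube inside $U_1$ contains at least $cn\varepsilon^d$. We work on this event and that of Lemma 9.

For each $i$, at most $Cn\delta_0$ of the numbers $u_{ij}$ lie in any interval of length $2\delta_0$. Hence $\langle1\rangle_v\le C$, and so $\langle1\rangle_w\le C$. Split each cube inside $U_1$ into cells of equal volume, one cell $V_i$ for each of its sample points $x_i$. Then $\operatorname{vol}V_i\asymp1/n$.

Let $k=\lceil n^\vartheta\rceil$ and $\gamma=k^{-2d-2}$, where $\vartheta>0$ is sufficiently small in terms of $d$ and $\eta$. In particular, $\varepsilon\le\gamma$. We write $k^{O(1)}$ for a bound $Ck^{C'}$ in which $C'$ depends only on $d$. Let $\mathcal P$ be the space of polynomials on $\mathbb R^d$ of degree at most $2k$.

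For a fixed $\rho\le1/2$, call $I\subseteq\{i:x_i\in U_\rho\}$ *$\rho$-full* if it omits only $O(\gamma n)$ of these indices. Then $V_I=\bigcup_{i\in I}V_i$ differs from $U_\rho$ by a set of volume $O(\gamma)$. A vector or matrix $E$ indexed by $I$ defines a step function $\bar E$, constant on cells or products of cells and zero elsewhere. Put $\|E\|_I=\|\bar E\|_2$.

Markov's polynomial inequality on a ball (Kellogg, 1928) gives $\|\nabla p\|_\infty\le Ck^2\|p\|_\infty$ on $U_\rho$ for $p\in\mathcal P$. So $|p|$ exceeds half its maximum on a set of volume $ck^{-2d}$, and $\|p\|_\infty\le Ck^d\|p\|_2$. For the vector $p_I=(p(x_i))_{i\in I}$ we obtain
$$\|\overline{p_I}-p\mathbf 1_{U_\rho}\|_2\le C(\varepsilon k^{d+2}+\gamma^{1/2}k^d)\|p\|_{L^2(U_\rho)}\le\frac Ck\|p\|_{L^2(U_\rho)}.\tag{10}$$
Applying this in each variable gives the same final bound for $\mathcal P\otimes\mathcal P$ on $U_\rho^2$.

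Now let $f$ be any isotonic map from the sample to $\mathbb R^D$, where $D\le(\log n)^d$, whose image has diameter at most one. The matrix $A_{ij}=\|f(x_i)-f(x_j)\|^2$ has rank at most $D+2$. We identify a radial $\kappa\in\mathcal P$ with the matrix $\kappa(x_i-x_j)$.

**Lemma 10 (A radial approximation improves itself)** *Let $I$ be $\rho$-full, let $\kappa\in\mathcal P$ be radial, and suppose that $e=\|A-\kappa\|_I$ satisfies $\delta/\zeta\le e\le1$. Then there are a $(\rho/9)$-full set $I''$ and a radial $\kappa'\in\mathcal P$ with $\|A-\kappa'\|_{I''}\le Ck^{-1/4}e$.*

**Proof** Put $E=A-\kappa$ on $I\times I$. Its rank $R$ is at most $D+2+\dim\mathcal P=k^{O(1)}$.

*Step 1: the residual is nearly constant across near ties.* Write $\kappa(z)=\kappa_0(\|z\|^2)$. Since $\|\kappa\|_I\le C$, the polynomial inequalities above give $|\kappa_0|\le k^{O(1)}$ on $[0,4\rho^2]$. Markov's inequality then gives $|\kappa_0'|\le k^{O(1)}$ there. By isotony,
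$$E_{i'j'}-E_{ij}\ge-k^{O(1)}\delta\qquad\text{if }0<u_{i'j'}-u_{ij}<\delta.\tag{11}$$

Take a singular value decomposition $E=\sum_{l\le R}e_l\,p_l\otimes q_l$, normalized by $\sum_ip_l(i)^2=\sum_iq_l(i)^2=n$. Then $|e_l|\le Ce$. Remove the at most $2\gamma n$ indices with $\sum_l(p_l(i)^2+q_l(i)^2)>R/\gamma$. The remaining set $I'$ is $\rho$-full, and from now on we restrict $E$ to $I'\times I'$. There $E$ is a linear combination of products of $[-1,1]$-valued vectors, with coefficients of absolute sum at most $k^{O(1)}e$.

Let $T_{iji'j'}=E_{i'j'}-E_{ij}$ on $(I')^4$, and $T=0$ elsewhere. Lemma 9 applies to $T$ with error $k^{O(1)}\zeta e$, and to its entrywise square with error $k^{O(1)}\zeta e^2$. Since $v$ is even, $\langle T\rangle_v=0$, and so $\langle T\rangle_w\le k^{O(1)}\zeta e$. The negative part of $T$ on the support of $w$ is controlled by (11), and $\delta\le\zeta e$. Thus $\langle|T|\rangle_w\le k^{O(1)}\zeta e$. As $|T|\le k^{O(1)}e$, we conclude that
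$$\langle T^2\rangle_v\le\langle T^2\rangle_w+k^{O(1)}\zeta e^2\le k^{O(1)}\zeta e^2.\tag{12}$$
This remains true if quadruples with repeated indices are included, because $1/(n\delta_0)\le\zeta$.

*Step 2: the residual is nearly radial.* Cut $[0,\infty)$ into half-open intervals $J$ of length $\delta_0$. Let $n_J$ count the pairs in $I'\times I'$ with $u_{ij}\in J$. On $J$, let $h_0$ be the mean of $E$ over these pairs, or zero if there are none. Let $R_J$ be the sum of their squared deviations from the mean. By (12),
$$\sum_Jn_JR_J\le k^{O(1)}\zeta\,\delta_0n^4e^2.$$
The intervals with $n_J\ge\sqrt\zeta\,\delta_0n^2$ therefore contribute at most $k^{O(1)}\sqrt\zeta\,n^2e^2$ to $\sum_JR_J$. So do the other intervals, which contain $O(\sqrt\zeta\,n^2)$ pairs in total.

Replacing $u_{ij}$ by $\|x-y\|^2$ for $(x,y)\in V_i\times V_j$ changes the interval only on a set of measure $O(\varepsilon/\delta_0)=O(\zeta)$. Hence, if $\vartheta$ is small enough,
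$$\big\|\bar E-h_0(\|x-y\|^2)\big\|_{L^2(V_{I'}^2)}\le k^{O(1)}\zeta^{1/4}e\le e/k.$$

Put $h(z)=h_0(\|z\|^2)\mathbf 1_{U_\rho}(z)$. For each $z\in U_\rho$, the set of $x$ with $x,x-z\in V_{I'}$ has volume at least $c$. So $\|h\|_2\le Ce$. Let $B=U_{\rho/2}$. The integral of $h(x-y)^2$ over $B^2\setminus V_{I'}^2$ is at most $C\gamma\|h\|_2^2$. Consequently
$$\|\bar E-h(x-y)\|_{L^2(B^2)}\le Ce/k.\tag{13}$$

*Step 3: the residual is nearly polynomial.* Let $H$ be the operator on $L^2(B)$ with kernel $h(x-y)$, and let $\Pi^\perp$ be the orthogonal projection of $L^2(B)$ onto $\mathcal P^\perp$. Since $h$ is radial,
$$|\hat h(\xi)|=\Big|\int h(z)\,\Omega(\|\xi\|\|z\|)\,dz\Big|\le C\|\xi\|^{-1/2}\|h\|_2.$$
For a unit vector $g\in L^2(B)$, the part of $h*g$ with frequencies $\|\xi\|>k/2$ thus has norm at most $Ck^{-1/2}e$. For $\|\xi\|\le k/2$, the Taylor polynomial of $\exp(\mathrm i\langle\xi,x\rangle)$ of degree $2k$ has error at most $(k/2)^{2k+1}/(2k+1)!\le2^{-k}$ on $B$. As $\int|\hat h\hat g|\le Ce$, the remaining part of $h*g$ is within $C2^{-k}e$ of $\mathcal P$. Therefore $\|\Pi^\perp H\|_{\rm op}\le Ck^{-1/2}e$.

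Let $\Pi$ be the orthogonal projection, for the norm $\|\cdot\|_{I'}$, onto $\{p_{I'}:p\in\mathcal P\}$. The columns of $\kappa$ lie in this space, so
$$E=\Pi E+(\mathrm{Id}-\Pi)A.$$
The second term has rank at most $D+2$. The first has norm at most $e$ and polynomial columns. By (10), replacing the step function of each of these columns by the polynomial itself costs $O(e/k)$ in total. Together with (13), this shows that $\Pi^\perp H$ is within Hilbert–Schmidt distance $Ce/k$ of an operator of rank at most $D+2$. Hence
$$\|\Pi^\perp H\|_{\rm HS}\le\sqrt{D+2}\,\big(\|\Pi^\perp H\|_{\rm op}+Ce/k\big)+Ce/k\le Ck^{-1/4}e.$$

*Step 4: the correction.* By the last bound there are $y\in U_{\rho/4}$ and $p\in\mathcal P$ with $\|h(\cdot-y)-p\|_{L^2(B)}\le Ck^{-1/4}e$. Averaging $p(y+\cdot)$ over the orthogonal group gives a radial $q\in\mathcal P$ with $\|h-q\|_{L^2(U_{\rho/4})}\le Ck^{-1/4}e$. By (13), $\bar E$ is within $Ck^{-1/4}e$ of the kernel of $q$ in $L^2(U_{\rho/8}^2)$.

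Let $I''=\{i\in I':x_i\in U_{\rho/9}\}$. Its cells lie in $U_{\rho/8}$. On each product of two of them, the kernel of $q$ differs from $q(x_i-x_j)$ by at most $C\varepsilon k^{d+2}e\le Ce/k$. So $\kappa'=\kappa+q$ has the required property. ∎

**Proposition 11 (Random samples give precision almost $n^{-3}$)** *There is $\rho>0$ such that the following holds with probability tending to one. For every $f$ as above there are a radial polynomial $\kappa$ and a linear map $L:L^2(U_\rho)\to\mathbb R^D$ that satisfy (4) with $\tau_n=n^{-3+2\eta}$. Moreover, $\int_{U_\rho}|\kappa(z)-\psi(\|z\|)|\,dz\le C/k$ for every non-decreasing $\psi:\mathbb R\to[0,1]$ that satisfies (3).*

**Proof** Start with $\kappa=0$ and all sample points in $U_{1/2}$, for which $e\le1$. Apply Lemma 10 until $e<\delta/\zeta=n^{-3+8\eta/7}$. This takes at most $\lceil13/\vartheta\rceil$ steps. So all constants remain bounded, and the final radius $\rho$ is bounded below. Both conclusions pass to smaller balls, so it suffices to prove them for this final radius.

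Let $I$ and $\kappa$ be the final set and polynomial. Let $\ell:\mathbb R^I\to\mathcal P$ be the least squares fit for $\|\cdot\|_I$. By (10), $\ell$ reproduces polynomials and has norm at most $C$ as a map into $L^2(U_\rho)$. Apply $\ell$ to both indices of $A-\kappa$. With $a=\ell(\|f\|^2)$ and $\tilde F=\ell(f)$, taken coordinatewise, we get
$$\big\|a(x)+a(y)-2\langle\tilde F(x),\tilde F(y)\rangle-\kappa(x-y)\big\|_{L^2(U_\rho^2)}\le C\delta/\zeta.$$
The terms $a(x)$ and $a(y)$ vanish against $g\otimes g$ when $\int g=0$. This proves (4) with $Lg=\int\tilde Fg$.

In $L^1(U_\rho^2)$, the kernel $\kappa(x-y)$ is within $C/k$ of $\bar\kappa$ by (10), and $\bar\kappa$ is within $C\delta/\zeta$ of $\bar A$. By (3), $\bar A$ is within $C\gamma$ of $\psi(\|x-y\|)$. Every $z\in U_\rho$ equals $x-y$ with $x,y\in U_\rho$ for a set of $x$ of volume at least $c$. This gives the second claim. ∎

**Proof of Part 1 of Theorem 4** Choose $\eta$ so small that $\limsup D_n/\mathcal D(n^{-3+2\eta})<m+1$. The sampling law is a mixture in which the uniform law on $U_{r_0}$ has positive weight. With probability tending to one, $X_n$ therefore contains an independent uniform sample from $U_{r_0}$ of size $\lfloor cn\rfloor$. Rescale this subsample to $U_1$ and apply Proposition 11, taking for $\psi$ the profile of the embedding of all of $X_n$.

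On events of probability tending to one, every $f\in\mathcal I(X_n,D_n)$ then satisfies (4) and (5), with $\tau_n=Cn^{-3+2\eta}$, $\varepsilon_n=Cn^{-1/(2d)}$ and fixed $\rho,\alpha>0$. We may also require on these events that the Hausdorff distance from $X_n$ to $K$ is bounded by a deterministic null sequence. If (2) failed uniformly on these events, we could select samples and embeddings contradicting Proposition 8. ∎

**Flexibility.** We return to the sample of Theorem 4 and now set $\delta=n^{-3-\eta}$. A *near tie* consists of two different two-element sets $\{i,j\}$ and $\{i',j'\}$ with $|u_{ij}-u_{i'j'}|<\delta$. Join two indices if they occur in a common near tie.

**Lemma 12 (Below $n^{-3}$, near ties form small clusters)** *There is an integer $s=s(\eta)$ such that, with probability tending to one, every connected component has at most $s$ indices and $u_{ij}\ge\delta$ for all $i\ne j$.*

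**Proof** Given $x_j$, the density of $u_{ij}$ is bounded. So with probability $1-O(n^3\delta)$ we have $u_{ij}\ge\delta$ for all $i\neq j$, and every near tie has four distinct indices.

Fix an integer $t>1/\eta$. In a component with more than $3t$ indices, we can start from one index and successively select $t$ near ties, each of which meets the indices already found and adds between one and three new ones. There are $O(n^{1+3t})$ candidate sequences. Exposing the points in order shows that each occurs with probability $O(\delta^t)$. Since $n^{1+3t}\delta^t\to0$, we can take $s=3t$. ∎

**Proof of Part 2 of Theorem 4** Fix $\varphi\in\mathcal B_m$ and small constants $c_0,\eta>0$. Put $\tilde\varphi(r)=\varphi(r)+c_0r^2$ and
$$k=\left\lceil\frac{(3+2\eta)\log n}{2\log\log n}\right\rceil.$$
Project each $L^2(\mathbb S^{d-1})$ component of $\Phi_{\tilde\varphi}$ orthogonally onto the polynomials of degree at most $k$. This gives a map $\Phi_k$ into a space of dimension $d+mN_k$. By Taylor's formula, the discarded part has norm at most $C^k/k!$ on $K$. By Pythagoras' theorem, squared distances change by at most $4(C^k/k!)^2=n^{-3-2\eta+o(1)}=o(\delta)$.

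Only near ties can be reversed by this error. We repair them with a perturbed simplex, the device used by Bilu and Linial (2005) to realize arbitrary orders. Within each component from Lemma 12, let $R_{ij}\le s^2$ be the rank of $u_{ij}$ among the squared distances of that component, in increasing order. The matrix with diagonal entries $1$ and off-diagonal entries $-R_{ij}/s^3$ is diagonally dominant. It is therefore the Gram matrix of unit vectors $z_i\in\mathbb R^s$, and these satisfy $\|z_i-z_j\|^2=2+2R_{ij}/s^3$. Use the same copy of $\mathbb R^s$ for all components and set
$$f(x_i)=\big(\Phi_k(x_i),\ \sqrt{c_0\delta/8}\;z_i\big).$$

Let $u_{ij}<u_{i'j'}$. If the difference is at least $\delta$, the corresponding squared distances under $f$ differ, in the correct direction, by at least $c_0\delta-c_0\delta/2-o(\delta)$. Otherwise all the indices lie in one component, and the difference under $f$ is at least $c_0\delta/(4s^3)-o(\delta)$. So $f$ is isotonic.

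The map $f$ uses $d+mN_k+s$ dimensions, which is at most $D_n$ if $\eta$ is small enough. Its squared diameter tends to $1+c_0$ in probability. After normalization we thus have $\operatorname{dev}(f,\varphi)\le c_0+o(1)$, and $c_0$ was arbitrary. ∎

**Remark 13** *Let $K$ be a ball and $X=K\cap\varepsilon\mathbb Z^d$. Distinct squared distances in $X$ differ by at least $\varepsilon^2$, so $\Phi_k$ is isotonic as soon as $(C^k/k!)^2=o(\varepsilon^2)$. Every member of $\mathcal B_m$ is therefore a limit in dimension $(m+o(1))\mathcal D(\varepsilon^2)=(2^{d-1}m+o(1))\mathcal D(\varepsilon)$.*

## 6. Discussion

For $d\ge2$, comparisons continue to determine the configuration when the dimension is overestimated by an unbounded amount. When they cease to do so, the ambiguity enters one frequency at a time. The formula for $D_n^*$ gives $2$ when $d=1$, which is the cost of one frequency in a screw line. The sequence of transitions in Theorem 4 is thus a finite-sample counterpart of the classification of von Neumann and Schoenberg.

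We leave three questions open. (1) Theorem 4 does not decide what happens when $D_n/D_n^*$ tends to a positive integer. This would require the second-order term, which also matters numerically because $\log\log n$ grows so slowly. (2) If only triples are compared, counting near ties suggests that the $3$ in $D_n^*$ becomes $2$. We have not proved this. (3) For the worst-case dense sets of Theorem 3, the best constant is determined only up to the factor $2^{d-1}$.

## Appendix A. An additional lemma

**Lemma A (Limits of Bessel sums)** *If Bessel sums of order $m$ converge pointwise on $[0,\sigma]$ to a function that is continuous at $0$, then the limit agrees there with a Bessel sum of order $m$.*

**Proof** For $0<\lambda<\infty$ put $e_\lambda(r)=(1-\Omega(\lambda r))/(1-\Omega(\lambda\sigma))$. Also put $e_0(r)=r^2/\sigma^2$ and $e_\infty=\mathbf 1_{r>0}$. For each $r$, the value $e_\lambda(r)$ is continuous in $\lambda\in[0,\infty]$. A Bessel sum of order $m$ is a non-negative combination of $e_0$ and $m$ further functions $e_\lambda$, and the coefficients add up to its value at $\sigma$. Along a subsequence, all coefficients and frequencies therefore converge. Continuity at $0$ forces the coefficient of $e_\infty$ in the limit to vanish. ∎

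## Appendix B. Proofs of Corollaries 5 and 6

**Proof of Corollary 5** In the first case, Theorem 4 with $m=0$ gives $\operatorname{dev}(f,r^2)\to0$ in probability, uniformly in $f$. Choose sample points $y_0,\dots,y_d$ that approach the vertices of a fixed simplex in $G$. Let $T$ be the affine map that agrees with $f$ at these points.

For $x\in X_n$, write $x$ in barycentric coordinates. Then $\|f(x)-T(x)\|^2$ is a linear combination, with bounded coefficients, of the squared distances among $f(x),f(y_0),\dots,f(y_d)$. The same combination of the original squared distances is zero. Hence $f-T\to0$ uniformly on $X_n$. Polarization shows that the linear part $M$ of $T$ satisfies $M^\top M\to\mathrm{Id}$. Replacing $M$ by $M(M^\top M)^{-1/2}$ gives the required similarity.

In the second case, apply Part 2 of Theorem 4 to some $\varphi\in\mathcal B_1\setminus\mathcal B_0$. The sample distances become dense in $[0,1]$. If the resulting embedding were within $c$ of a similarity, then $\sqrt\varphi$ would be within $2c+o(1)$ of a multiple of $r$ on $[0,1]$. This is impossible for small $c$. ∎

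**Proof of Corollary 6** By Theorem 4 it suffices to approximate $\varphi$ uniformly by members of $\bigcup_m\mathcal B_m$. Extend $\varphi$ by $1$ beyond $r=1$ and read it as a radial function. Let $b$ be a smooth, radially non-increasing probability density with compact support in $U_\sigma$. Put $\beta=b*b$ and $\varphi_\sigma=\varphi*\beta-(\varphi*\beta)(0)$. Convolution preserves the class of non-negative, radially non-increasing functions. Applied to $1-\varphi$, this shows that $\varphi_\sigma$ is non-decreasing. Also $\varphi_\sigma\to\varphi$ uniformly as $\sigma\to0$.

Since $\varphi(\|x-y\|)$ is a squared Hilbert distance on a ball of diameter one, the computation in Step 2 of Proposition 8 shows that $\frac12\Delta\varphi_\sigma(x-y)$ is positive semidefinite on $U_{1/2-\sigma}$. Rudin's theorem gives a finite measure $\nu\ge0$ on $[0,\infty)$ with
$$\varphi_\sigma(r)=\int\frac{1-\Omega(\lambda r)}{\lambda^2}\,d\nu(\lambda),\qquad r<1-2\sigma,$$
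where the integrand means $r^2/(2d)$ at $\lambda=0$.

The function $\Omega'(t)/t$ is bounded and continuous on $[0,\infty)$. Given $c_0>0$, we can therefore truncate and discretize $\nu$ so that $\varphi_\sigma'(r)/r$ changes by at most $c_0$, uniformly in $r<1-2\sigma$. Adding $c_0r^2$ then yields a finite Bessel sum that is non-decreasing on this range. Substitute $(1-3\sigma)r$ for $r$, normalize at $r=1$, and let $c_0$ and $\sigma$ tend to zero. ∎
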